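# EXACT CONDITIONS ON ARBITRARY STEP SIZES FOR THE BREGMAN PROXIMAL POINT ALGORITHM: THE KOHSAKA–TAKAHASHI CLASS AND $\ell^p$ WITH $p>2$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kohsaka and Takahashi proved a weak convergence theorem for the proximal point algorithm with step sizes $r_n$ bounded away from zero. It covers a class of Bregman functions that are uniformly convex and uniformly smooth on bounded sets and have weakly sequentially continuous gradients. We find all step size sequences, bounded or not, for which the theorem remains true throughout this class. With $\theta_{N,n}=r_n/(1+r_n+\dots+r_N)$, they are those satisfying $\sum r_n=\infty$ and $\liminf_N\max_{n\le N}\theta_{N,n}>0$. For the single function $\|\cdot\|^p/p$ on $\ell^p$, $2<p<\infty$, the exact condition is obtained by replacing the maximum by the sum of squares. It lies strictly between the first condition and the Hilbert space condition of Brézis and Lions. For $1<p<2$ we obtain a necessary condition and a sufficient one, with a gap for unbounded steps.

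*2020 Mathematics Subject Classification.* Primary 47H05, 47J25.

*Key words and phrases.* Bregman function, duality mapping, maximal monotone operator, proximal point algorithm, step size, weak convergence.

## 1. Introduction

Let $T$ be a maximal monotone operator with a zero in a Hilbert space. The proximal point algorithm $x_{n+1}=(I+r_nT)^{-1}x_n$ goes back to Martinet [12], and Rockafellar [13] established its weak convergence when $\liminf_n r_n>0$. Brézis and Lions [4] weakened this assumption to $\sum r_n^2=\infty$. Their condition is exact, since the rotation of the plane by a right angle gives $\|x_{n+1}\|^2=\|x_n\|^2/(1+r_n^2)$.

In a Banach space $E$, Kohsaka and Takahashi [11], extending [10], studied the scheme

$$x_{n+1}=\nabla g^*\big(\alpha_n\nabla g(x_n)+(1-\alpha_n)\nabla g(Q_{r_n}x_n)\big)\quad(n=1,2,\dots),\tag{1}$$

where $Q_r=(\nabla g+rT)^{-1}\nabla g$, $\alpha_n\in[0,1]$ and $r_n>0$. We call $(E,g)$ *admissible* if it satisfies their standing hypotheses, recalled in Section 2. Their Theorem 5.2 assumes $\limsup_n\alpha_n<1$ and $\liminf_nr_n>0$. It states that all weak subsequential limits are zeros of $T$, and that $\{x_n\}$ converges weakly if $\nabla g$ is weakly sequentially continuous. The model case is $g_p=\|\cdot\|^p/p$ on $\ell^p$. A positive lower bound on the steps is also assumed in the related results for maximal monotone operators in [2, 6] and in the later, more general framework of Bùi and Combettes [5].

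Our aim is to determine how far the assumption on $\{r_n\}$ can be relaxed, with no boundedness or regularity imposed on the sequence. Call $\{r_n\}$ *sufficient for* $(E,g)$ if (1) converges weakly to a zero of $T$ for every maximal monotone $T$ with a zero, every $x_1$, and every $\{\alpha_n\}$ with $\limsup_n\alpha_n<1$. Put

$$\theta_{N,n}=\frac{r_n}{1+r_n+r_{n+1}+\dots+r_N}\qquad(1\le n\le N),$$

and, for $2\le\beta\le\infty$, consider the condition

$$\sum_{n=1}^\infty r_n=\infty\quad\text{and}\quad\liminf_{N\to\infty}\big\|(\theta_{N,n})_{n=1}^N\big\|_\beta>0.\tag{$C_\beta$}$$

We prove two characterizations (Theorem 5.2).

- The sequence $\{r_n\}$ is sufficient for all admissible pairs with weakly sequentially continuous gradient if and only if $(C_\infty)$ holds.
- For $2<p<\infty$, it is sufficient for $(\ell^p,g_p)$ if and only if $(C_2)$ holds.

Thus one large step compensates for a subsequent run of arbitrarily small steps of comparable total length. It also follows that enlarging the steps can destroy sufficiency, as can an arbitrarily small uniform perturbation of $g_p$. Our counterexamples use $\alpha_n=0$. For $(\ell^p,g_p)$ with $1<p<2$, we show that $(C_{p/(p-1)})$ is sufficient and $(C_2)$ is necessary, but we do not determine the exact condition.

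The numbers $\theta_{N,n}$ arise as follows. If $x_{N+1}$ is far from the approximate zeros of $T$, then the residual at step $n$ is at least of order $1/(1+r_n+\dots+r_N)$. So that step moves $\nabla g$ by an amount at least of order $\theta_{N,n}$. The main work is to construct orbits whose residuals grow at exactly this rate, through arbitrarily many scales, with almost no loss of norm.

Prescribing an orbit and extending the operator afterwards is a device of Genel and Lindenstrauss [7]; see also [3]. Following a curve through fresh coordinates is familiar from Hundal's example [9]. Those examples concern strong convergence in Hilbert spaces, where residuals cannot grow. Our accelerating curve was suggested by energy cascades such as that of Tao [14], and our "balanced" steps imitate energy preserving integrators [8].

Section 2 fixes notation, and Section 3 contains the parts of the construction. We prove the convergence theorem in Section 4 and its converses in Section 5. Section 6 treats particular step size sequences. An approximation lemma is proved in Section 7.

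## 2. Preliminaries

All spaces are real. For a Gâteaux differentiable convex function $g:E\to\mathbb R$, put $D(x,y)=g(x)-g(y)-\langle x-y,\nabla g(y)\rangle$. The pair $(E,g)$ is *admissible* if $E$ is reflexive and:

- $g$ is continuous, strictly convex and Gâteaux differentiable, and all sets $\{y:D(x,y)\le r\}$ are bounded;
- $g$ is strongly coercive, that is, $g(x)/\|x\|\to\infty$ as $\|x\|\to\infty$;
- on bounded sets, $g$ is bounded, uniformly convex and uniformly smooth.

We use the following results of [11, Section 2 and Lemmas 3.1, 3.2, 5.1].

**Lemma 2.1.** *Let $(E,g)$ be admissible, let $T$ be maximal monotone with a zero, and let $P$ be the Bregman projection onto $T^{-1}0$.*

1. *$\nabla g$ is uniformly continuous on bounded sets, $\nabla g^*=(\nabla g)^{-1}$, and $D(w,\nabla g^*(\cdot))$ is convex for each $w$.*
2. *If $\{u_n\}$, $\{w_n\}$ are bounded and $D(u_n,w_n)\to0$, then $\|u_n-w_n\|\to0$.*
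3. *$\langle w-Px,\nabla g(x)-\nabla g(Px)\rangle\le0$ for $w\in T^{-1}0$ and $x\in E$.*
4. *For arbitrary $\alpha_n\in[0,1]$ and $r_n>0$, the sequence (1) is well defined and $\{Px_n\}$ converges strongly.*

**Lemma 2.2.** *Let $E$ be reflexive and let $g$ be convex, strongly coercive and bounded on bounded sets. If $g$ and $g^*$ are Fréchet differentiable with gradients uniformly continuous on bounded sets, then $(E,g)$ is admissible.*

Here uniform convexity and smoothness follow from [15, Propositions 3.6.3, 3.6.4]. The sets $\{y:D(x,y)\le r\}$ are bounded because $D(x,y)=g(x)-\langle x,\nabla g(y)\rangle+g^*(\nabla g(y))$, the function $g^*$ is strongly coercive, and $\nabla g^*$ is bounded on bounded sets.

Let $1<p<\infty$ and $q=p/(p-1)$. The pair $(L^p,g_p)$ is admissible, and $J_p=\nabla g_p$ is weakly sequentially continuous on $\ell^p$. For a number or a function $\xi$, write $\xi^\sharp=|\xi|^{q-1}\operatorname{sgn}\xi$. On $L^q$ we have $\xi^\sharp=J_p^{-1}\xi=\nabla G(\xi)$, where $G=\|\cdot\|^q/q$. Put

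$$V(y,\xi)=g_p(y)-\langle y,\xi\rangle+G(\xi).$$

This is nonnegative and vanishes only if $y=\xi^\sharp$. Direct sums of $L^q$ spaces are always $\ell^q$-sums.

A curve $\xi$ in $L^q$ is called *smooth* if both $\xi$ and $\xi^\sharp$ are $C^\infty$, the latter as a curve in $L^p$. For smooth curves, define

$$\begin{aligned}
d_\xi(t)&=-\langle\xi(t)^\sharp,\dot\xi(t)\rangle=-\tfrac{d}{dt}G(\xi(t)),\\
[\xi,\eta](s,t)&=\langle\xi(s)^\sharp,\dot\eta(t)\rangle+\langle\eta(t)^\sharp,\dot\xi(s)\rangle,\\
M_\xi(s,t)&=-\langle\xi(t)^\sharp-\xi(s)^\sharp,\dot\xi(t)-\dot\xi(s)\rangle=d_\xi(s)+d_\xi(t)+[\xi,\xi](s,t).
\end{aligned}$$

These quantities add under direct sums. The inequality $M_\xi\ge0$ says that the pairs $(\xi^\sharp,-\dot\xi)$ form a monotone set.

Let $\chi$ equal $0$ on $(-\infty,0]$, $1$ on $[1,\infty)$, and $e^{-1/u}/(e^{-1/u}+e^{-1/(1-u)})$ at $u\in(0,1)$. Put $\psi(u)=\chi(1-|u|)$. All positive powers of $\chi$ and $\psi$ are $C^\infty$. Let $\mathcal F=\{\phi:\phi,\phi^\sharp\in C_c^\infty(\mathbb R)\}$ and

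$$K_\phi(h)=\int\phi^\sharp(u+h)\phi(u)\,du,\qquad\Lambda K(h)=K'(h)+K'(-h).$$

Hölder's inequality gives $|K_\phi|\le K_\phi(0)$, and hence $K_\phi'(0)=0$. The set $\mathcal K$ of finite sums of functions $K_\phi$ with $\phi\in\mathcal F$ is a convex cone, invariant under dilation and reflection of the variable. We write $h^2\wedge1=\min\{h^2,1\}$. Positive constants $c,C$ may change from line to line.

## 3. Lemmas

In this section $p\ne2$. The first lemma gives a curve on the unit sphere that generates a monotone set when it is traversed with speed $e^{\kappa\sigma}$ at parameter $\sigma$.

**Lemma 3.1.** *There is $c_0\in(0,1)$, depending only on $p$, with the following property. For each $\delta>0$ and all sufficiently small $\kappa>0$, there are an $L^q$ space $Y$, a smooth curve $\gamma:\mathbb R\to Y$ and a function $K$ such that all derivatives of $\gamma$ and $\gamma^\sharp$ are bounded,*

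$$\langle\gamma(\sigma)^\sharp,\gamma(\sigma')\rangle=K(\sigma-\sigma'),\qquad K(0)=1,$$

*and the following hold.*

1. *$-\delta\le K(h)\le1-c_0(h^2\wedge1)$ and $hK'(h)\le\delta(h^2\wedge1)$ for all $h$, and $K(h)\le\delta$ for $|h|\ge\kappa^{-1/2}$.*
2. *There are $a,c,C>0$ such that, for $h\ge0$ and $j=0,1,2$,*
$$|K^{(j)}(h)|+e^{\kappa h}|K^{(j)}(-h)|\le Ce^{-ah},$$
$$W(h):=-K'(h)-e^{\kappa h}K'(-h)\ge c(h^2\wedge1)e^{-ah}.$$

*Proof.* The function $K_+=K_\psi/K_\psi(0)$ is even, nonnegative and nonincreasing on $[0,\infty)$, being a convolution of two such functions. Also $K_\psi''(0)=-\int(\psi^\sharp)'\psi'<0$. Hence $1-K_+\ge4c_0(h^2\wedge1)$ for some $c_0\in(0,1)$.

Take $1/\mu$ strictly between $2$ and $2^{q-1}$. Let $\phi=\psi-2\psi((\cdot-u_0)/\mu)$, where $u_0$ makes the two supports disjoint. Then

$$\int K_\phi=\int\phi^\sharp\int\phi=(1-2^{q-1}\mu)(1-2\mu)\int\psi^\sharp\int\psi<0.$$

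Symmetrizing and normalizing, we obtain an even $K_-\in\mathcal K$ with $K_-(0)=1$ and $\int K_-<0$. Put $K_0=(1-\varepsilon)K_++\varepsilon K_-(\cdot/H)$. For small $\varepsilon>0$ and every $H\ge1$,

$$-\delta/2\le K_0\le1-2c_0(h^2\wedge1),\qquad hK_0'\le\tfrac\delta2(h^2\wedge1).\tag{2}$$

Fix such an $\varepsilon$, and then fix $H$ so large that $\int K_0<0$.

Let $a<a'$ be the numbers $1$ and $q-1$ in increasing order. Either $\phi_0(u)=\chi(u)e^{-u}$ or its reflection satisfies

$$K_{\phi_0}(h)=c_+e^{-ah},\qquad K_{\phi_0}(-h)=c_-e^{-a'h}\qquad(h\ge1)$$

with $c_\pm>0$. The even function $W_0=hK_0'-\Lambda K_{\phi_0}$ vanishes at $0$ and has integral $-\int K_0>0$. For large $h$ it equals $ac_+e^{-ah}-a'c_-e^{-a'h}>0$. So, for large $H_1$, there is $c_1>0$ such that

$$W_1(h)=\chi(|h|-H_1)W_0(h)+c_1h^2\psi\big(h/(H_1+1)\big)$$

has the same integral as $W_0$ and satisfies $W_1\ge c(h^2\wedge1)e^{-a|h|}$.

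By Lemma 7.1 we can approximate $W_0-W_1$ by $\Lambda K_2$ with $K_2\in\mathcal K$. The error is even and vanishes at $0$. Hence, for a close enough approximation, $K_1=K_{\phi_0}+K_2$ satisfies

$$hK_0'-\Lambda K_1\ge c(h^2\wedge1)e^{-a|h|}.\tag{3}$$

Put $K=(K_0+\kappa K_1)/(1+\kappa K_1(0))$. This is a finite sum $\sum_iK_{\phi_i}$, and we let $\gamma(\sigma)=(\phi_i(\cdot+\sigma))_i$. We have $|K-K_0|+|h(K-K_0)'|\le C\kappa(h^2\wedge1)$, and $K_0$ has compact support. Thus (2) gives assertion 1 for small $\kappa$.

The upper bounds in assertion 2 hold for $\kappa\le(a'-a)/2$. Finally,

$$\frac{1+\kappa K_1(0)}{\kappa}W(h)=\frac{e^{\kappa h}-1}{\kappa}K_0'(h)-K_1'(h)-e^{\kappa h}K_1'(-h).$$

Beyond a point independent of $\kappa$, the right side is at least $ac_+e^{-ah}/2$. It vanishes at $0$ together with its derivative, and as $\kappa\to0$ it tends to the left side of (3) in $C^2$ on compact intervals. This proves the lower bound. □

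The next lemma supplies the coordinates in which weak convergence will fail.

**Lemma 3.2.** *Given numbers $\varepsilon_k>0$, there are smooth curves $Z_k:\mathbb R\to\ell^q$ and continuous functions $f_k,F_k\ge0$, all compactly supported, such that:*

1. *$Z_k$ and $\dot Z_k$ are bounded uniformly in $k$, and the first two coordinates of $Z_k(0)$ form a vector whose norm is bounded away from $0$;*
2. *$|[Z_k,Z_l](s,t)|\le f_k(s)+f_l(t)$ for $k<l$, and $\int f_k\le\varepsilon_k$;*
3. *$|[Z_k,Z_k](s,t)|\le F_k(s)+F_k(t)$, and $\int F_k\le2^{-q-1}$.*

*Proof.* Here $C$ depends only on $p$, and $|\cdot|$ is the $q$-norm on $\mathbb R^2$. The map $S(u_1,u_2)=(-u_2,u_1)$ is skew and commutes with $\sharp$. Writing $L\zeta=\dot\zeta-S\zeta^\sharp$, we therefore have, for planar curves,

$$[\zeta,\eta](s,t)=\langle\zeta(s)^\sharp,L\eta(t)\rangle+\langle\eta(t)^\sharp,L\zeta(s)\rangle.\tag{4}$$

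We claim that for $0<|\lambda|\le1$ there are smooth compactly supported planar curves $\zeta,\eta$, bounded by $C$ together with their first derivatives, such that

$$|\zeta(0)|\ge\tfrac12,\qquad\int(|L\zeta|+|L\eta|)\le C,\qquad\int|L\zeta-\lambda S\eta^\sharp|\le C|\lambda|.\tag{5}$$

Changing the sign of $\eta$ if necessary, assume $\lambda>0$. By Peano's theorem, solve $L\zeta=-\lambda(\operatorname{sgn}t)\zeta^\sharp$ on both sides of $0$, with $|\zeta(0)|=1$. Since

$$\tfrac d{dt}G(\zeta)=-\lambda(\operatorname{sgn}t)\langle\zeta^\sharp,\zeta^\sharp\rangle,$$

the norm $|\zeta|$ does not increase as $t$ moves away from $0$, so the solution is global. The same identity gives $\lambda|\zeta^\sharp|\le C\big|\frac d{dt}|\zeta|\big|$ where $\zeta\ne0$. Thus $\lambda\int|\zeta^\sharp|\le C$, and $\zeta$ tends to $0$ at infinity.

Put $\eta(t)=\max\{-1,\min\{t,1\}\}S\zeta(t)$. For $|t|>1$ we have $L\zeta=\lambda S\eta^\sharp$ and $L\eta=\pm SL\zeta$. Hence these Lipschitz curves satisfy (5).

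To make them smooth, first cut off and mollify each coordinate $w$. Then replace it by $w\chi(|w|/\varepsilon-1)\in\mathcal F$. These operations change $w$ arbitrarily little in the uniform norm, and change $\dot w$ and $w^\sharp$ arbitrarily little in $L^1$. For the last operation, use dominated convergence and the fact that $\dot w=0$ almost everywhere on $\{w=0\}$. The Lipschitz constants remain bounded by a constant $C$. This proves the claim.

We choose $c_1=1$ and $c_{k+1}\in(0,2^{-k}]$ inductively. Put

$$m_k=\sum_{j\le k}c_j^q\in[1,2],\qquad\lambda_k=\frac{c_{k+1}-c_{k+1}^{q-1}}{m_k}\ne0,\qquad\lambda_0=1,$$

and let $\zeta_k,\eta_k$ satisfy (5) with $\lambda=\lambda_k$. We take $c_{k+1}$ so small that $c_{k+1}^{q-1}\le\varepsilon_k$, that $|\lambda_k|\le\min\{\varepsilon_k,|\lambda_{k-1}|\}$, and, if $k\ge2$, that

$$|\lambda_k|\int(|\zeta_{k-1}^\sharp|+|\eta_{k-1}^\sharp|)\le\varepsilon_{k-1}.$$

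Grouping the coordinates of $\ell^q$ in pairs, set

$$Z_k=(c_1\zeta_k,\dots,c_k\zeta_k,\eta_k,0,0,\dots).$$

For $k<l$, with functions of index $k$ evaluated at $s$ and those of index $l$ at $t$, the skewness of $S$ gives

$$[Z_k,Z_l]=\langle m_k\zeta_k^\sharp+c_{k+1}\eta_k^\sharp,L\zeta_l\rangle+\big\langle\zeta_l^\sharp,\,m_k(L\zeta_k-\lambda_kS\eta_k^\sharp)+c_{k+1}^{q-1}L\eta_k\big\rangle.$$

Moreover, $|L\zeta_l|\le|L\zeta_l-\lambda_lS\eta_l^\sharp|+C|\lambda_{k+1}|$. So the first inequality in assertion 2 holds with

$$f_k=C\big(|L\zeta_k-\lambda_kS\eta_k^\sharp|+c_{k+1}^{q-1}|L\eta_k|+|\lambda_{k+1}|(|\zeta_k^\sharp|+|\eta_k^\sharp|)\big),$$

and $\int f_k\le C\varepsilon_k$. By (4), the first inequality in assertion 3 holds with $F_k=C(|L\zeta_k|+|L\eta_k|)$, and $\int F_k\le C$. The bracket is homogeneous of degree $q$, so multiplying all $Z_k$ by one small constant gives the stated integral bounds. □

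We now combine the two constructions. In the curve below, the first component accelerates and then passes almost all of its norm to a scalar component $b$. The curve $Z$ is inserted during this transfer.

**Lemma 3.3.** *Let $\varepsilon,\delta_0>0$, $1+4\varepsilon\le R\le2$ and $B=R-4\varepsilon$. Let $(Z,f,F)$ be one of the triples in Lemma 3.2, with $\int f\le\varepsilon$, translated in time so that it is supported in a compact interval $I\subset(-\infty,-3]$. Then there is a smooth curve*

$$\Gamma(t)=\big(\rho(t)\gamma(\sigma(t)),\,b(t),\,Z(t)\big)\in Y\oplus\mathbb R\oplus\ell^q\qquad(t\le0),$$

*where $\gamma$ is given by Lemma 3.1 for some $\delta\le\delta_0$ and $\kappa>0$, and*

$$\sigma(t)=-\frac1\kappa\log\Big(1+\int_t^0\rho^{q-1}\Big).$$

*With $X=\Gamma^\sharp$ and suitable $t_0<\min I$ and $\nu,c,C>0$, it has the following properties.*

1. *$b\ge0$; $\dot\rho<0$ on $(-\infty,-1)$ and $\rho=0$ on $[-1,0]$; $b(t)=Be^{-\nu t}$ on $[-2,0]$; and $\rho(t)=R-|t|^{-1/2}\ge\frac12$, $b(t)=0$ for $t\le t_0$.*
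2. *$d_\Gamma>f$ everywhere, and $d_\Gamma(t)+\lambda\dot b(t)>f(t)$ for $t<0$ and $-\varepsilon\le\lambda\le B^{q-1}$.*
3. *$M_\Gamma(s,t)>0$ for $s<t$, and $-\langle\dot X(t),\ddot\Gamma(t)\rangle\ge c(1+|t|)^{-3}$.*
4. *$\|\Gamma^{(j)}(t)\|+\|X^{(j)}(t)\|\le C(1+|t|)^{-j}$ for $0\le j\le3$.*

*Proof.* Since $B\ge1$ and $2^{q-1}\int F\le1/4$, there is a smooth nondecreasing scalar curve $b_0$ that vanishes near $-\infty$, equals $B$ on $[-2,0]$, and satisfies

$$b_0\ge\tfrac12,\qquad\dot b_0\ge2^{q-1}F\qquad\text{on }I.$$

As $|d_Z|\le F$, the function $U=b_0^{q-1}\dot b_0-d_Z+f+\varepsilon\dot b_0$ is nonnegative. It has compact support in $(-\infty,-2]$, and

$$\int U\le B^q/q+3\varepsilon<R^q/q.$$

We can therefore choose a smooth $\rho$ with $d_\rho>U$ on $(-\infty,-1)$ that equals $R-|t|^{-1/2}$ near $-\infty$, equals $e^{1/(t+1)}$ just to the left of $-1$, and vanishes on $[-1,0]$. Indeed, prescribe $d_\rho$ accordingly on end intervals of small mass, and extend it above $U$ with total integral $R^q/q$.

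Put $b=e^{-\nu t}b_0$ and $\varphi=e^{-\nu t}\dot b_0$, so that $\dot b=\varphi-\nu b$. With $d_0=d_\rho-b^{q-1}\varphi+d_Z$, we have

$$d_\Gamma+\lambda\dot b=d_0+\lambda\varphi+\nu b(b^{q-1}-\lambda).$$

For small $\nu>0$, the inequality $d_\rho>U$ gives assertion 2 and $d_0>0$ on $(-\infty,-2]$, since $\nu$ matters only on a compact set. On $[-2,0]$ we have $\varphi=f=0$ and $d_0=d_\rho\ge0$, and assertion 2 is immediate. Fix such a $\nu$.

It remains to choose $\delta$ and $\kappa$. Let $s<t$, and let subscripts $s,t$ denote evaluation. Put $M_\infty=d_\rho(s)+d_\rho(t)+M_b+M_Z$. Then

$$M_\infty\ge d_0(s)+d_0(t)+\nu(b_t^{q-1}-b_s^{q-1})(b_t-b_s).\tag{6}$$

Indeed, the difference of the two sides is $b_s^{q-1}\varphi_t+b_t^{q-1}\varphi_s+[Z,Z](s,t)$. If $s,t\in I$, this is nonnegative by the choice of $b_0$. Otherwise the bracket vanishes.

Put $u=-\dot\rho$, $\omega=e^{\kappa\sigma}/\kappa$ and $h=\sigma_t-\sigma_s$. Then $\dot\sigma=\omega\rho^{q-1}$ and $\omega_t=e^{\kappa h}\omega_s$. With $M_0=M_\rho+M_b+M_Z$, direct calculation gives

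$$\begin{aligned}M_\Gamma={}&M_0+u_s\rho_t^{q-1}(1-K(h))+u_t\rho_s^{q-1}(1-K(-h))\\&+\rho_s^{q-1}\rho_t^q\omega_sW(h)-(\rho_s\rho_t)^{q-1}\omega_s(\rho_s-\rho_t)K'(h).\end{aligned}\tag{7}$$

We have $\omega_s\rho_s^{q-1}(\rho_s-\rho_t)\le\omega_s(\rho_s^q-\rho_t^q)\le qh\max_{[s,t]}u$. So the term subtracted in (7) is at most

$$q\delta(h^2\wedge1)\rho_t^{q-1}\max_{[s,t]}u.\tag{8}$$

Assume $q\delta\le c_0/2$ and $\kappa\le1/2$. Fix $t_1\in(-2,-1)$ such that $\rho$ is convex on $[t_1,0]$. In the following four cases, $t_0$ and the constants do not depend on $\delta$ or $\kappa$.

*(i) $t\le t_0$, where $t_0$ is sufficiently negative.* Here $\max_{[s,t]}u=u_t$. Also $\kappa|t|\dot\sigma(t)\to1$ as $t\to-\infty$, so we may assume $h\ge\log(s/t)$. The formula for $\rho$ then gives

$$|M_0|=(\rho_s^{q-1}-\rho_t^{q-1})(u_t-u_s)\le C|t|^{-1/2}u_t(h^2\wedge1).$$

For large $|t_0|$, the third term of (7) absorbs both this and (8). Thus $M_\Gamma\ge\rho_s^{q-1}\rho_t^q\omega_sW(h)$.

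*(ii) $s\ge t_1$.* Here $M_\rho\ge0$, $M_Z=0$ and $\max_{[s,t]}u=u_s$. The second term of (7) absorbs (8), so $M_\Gamma\ge M_b\ge c(t-s)^2$.

*(iii) $t\ge t_0$, $s\le t_1$ and $t-s\le\Delta$, where $\Delta>0$ is small.* Both times lie in $I'=[t_0-1,(t_1-1)/2]$, on which $u$, $\rho$ and $\kappa\dot\sigma$ have positive lower bounds. For small $\delta$,

$$M_\Gamma\ge c_1(h^2\wedge1)-C_1(t-s)^2,\qquad h\ge c(t-s)/\kappa.$$

Fix $\Delta$ with $(C_1+1)\Delta^2\le c_1$. Then $M_\Gamma\ge(t-s)^2$ for small $\kappa$.

*(iv) $t\ge t_0$, $s\le t_1$ and $t-s\ge\Delta$.* The interval $[s,t]$ contains a subinterval of $I'$ of length $\Delta$. Hence $h\ge c\Delta/\kappa\ge\kappa^{-1/2}$ for small $\kappa$, and (7) and (8) give $M_\Gamma\ge M_\infty-C\delta$. By (6), $M_\infty\ge d_0(s)$ if $s\ge t_0$, and $M_\infty\ge d_0(t)+\nu b_t^q=d_\Gamma(t)$ if $s\le t_0$. So $M_\infty$ has a positive lower bound, and $M_\Gamma>0$ for small $\delta$.

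Choose first $\delta$ and then $\kappa$ as required. For $t\le t_0$, both $\omega$ and $\dot\sigma$ are comparable to $1/|t|$. Assertion 3 now follows from the four cases and

$$-\langle\dot X(t),\ddot\Gamma(t)\rangle=\lim_{s\uparrow t}M_\Gamma(s,t)/(t-s)^2.$$

Assertion 4 holds because $\rho^{(j)}$ and $\sigma^{(j)}$ are $O(|t|^{-j})$ at $-\infty$ for $j\ge1$. □

Next we discretize $\Gamma$. Consider a sequence of partitions $s_0<s_1<\dots<s_N=0$ along which $s_0\to-\infty$. Put $r_n=s_n-s_{n-1}$ and $\theta_n=r_n/(1+|s_{n-1}|)$. We treat two cases:

$$\text{(A)}\quad\sum_n\theta_n^2\to0,\qquad\qquad\text{(B)}\quad\max_n\theta_n\to0.$$

The symbol $o(1)$ refers to this sequence of partitions and is uniform in the indices. Put $\gamma_0=\gamma(\sigma(s_0))$, and identify $Y$ with $Y\oplus0\oplus0$.

**Lemma 3.4.** *Let $\Gamma$ be as in Lemma 3.3. In either case, for every sufficiently late partition there are numbers $\pi_n=1+o(1)$ for $0\le n\le N$, and times $\hat s_n\in(s_{n-1},s_n]$ for $1\le n\le N$, such that*

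$$\xi_n=\pi_n\Gamma(s_n),\qquad y_n=(\pi_n\Gamma(\hat s_n))^\sharp,\qquad v_n=(\xi_{n-1}-\xi_n)/r_n$$

*have the following properties.*

1. *$\xi_0=R\gamma_0$, $y_n=X(s_n)+o(1)$ and $v_n=-\dot\Gamma(s_n)+o(1)$. If $s_n\ge t_0$, then $\pi_n=\pi_{n-1}$ and $\hat s_n=s_n$.*
2. *$\langle y_n,v_n\rangle\ge f(s_n)$ and $\langle y_m-y_n,v_m-v_n\rangle\ge0$.*
3. *The numbers $\lambda_n=\langle y_n,\gamma_0\rangle$ and $\mu_n=\langle\gamma_0^\sharp,v_n\rangle$ satisfy $-\delta R^{q-1}\le\lambda_n\le R^{q-1}$, $\mu_n=o(1)$ and*
$$R^{q-1}\mu_n\le\langle y_n,v_n\rangle+o(1)(R^{q-1}-\lambda_n).\tag{9}$$
4. *In case (A), $\hat s_n=s_n$ for all $n$. In case (B), if $\hat s_n\ne s_n$, then $V(y_n,\xi_n)<V(y_n,\xi)$ whenever $\xi$ is the $Y$-component of some $\xi_m$ with $m\ne n$, or a nonnegative multiple of $\gamma_0$.*

*Proof.* Constants, including those in $O(\cdot)$, depend only on $\Gamma$. We shall fix a small $\eta\in(0,1)$ and then a sufficiently negative $t_*$ with $\sigma(t_*)\le\sigma(t_0)-1$. Neither depends on the partition.

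Put $\pi_0=R/\rho(s_0)$. There are three kinds of steps.

- Step $n$ is *final* if $s_n>t_*$. We put $\pi_n=\pi_{n-1}$ and $\hat s_n=s_n$.
- In case (B), step $n$ is *balanced* if $s_{n-1}\ge s_0/2$ and $s_n\le t_*$. We put $\pi_n=\pi_{n-1}$ and choose $\hat s_n\in(s_{n-1},s_n)$ with
$$0<\langle X(\hat s_n),\Gamma(s_{n-1})-\Gamma(s_n)\rangle<G(\Gamma(s_{n-1}))-G(\Gamma(s_n)).\tag{10}$$
This is possible by continuity. The right side is positive, and by strict convexity of $G$ the pairing lies above it for $\hat s_n=s_{n-1}$ and below it for $\hat s_n=s_n$.
- Every other step is *damped*. We put $\hat s_n=s_n$ and $\pi_n=\pi_{n-1}K(\sigma(s_n)-\sigma(s_{n-1}))$.

We have $\sigma(s_n)-\sigma(s_{n-1})=O(\theta_n)$, so a damped step has $0\le1-\pi_n/\pi_{n-1}\le C\theta_n^2$. In case (B), the sum of $\theta_n$ over damped steps is at most $2$. Thus in both cases the sum of $\theta_n^2$ over damped steps tends to $0$, and $\pi_n=1+o(1)$.

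Let $\bar v_n$ be the mean of $-\dot\Gamma$ over $[s_{n-1},s_n]$. Then

$$v_n=\pi_n\bar v_n+\pi_n'\Gamma(s_{n-1}),\qquad0\le\pi_n':=\frac{\pi_{n-1}-\pi_n}{r_n}\le\frac{Cr_n}{(1+|s_n|)^2}.\tag{11}$$

This gives assertion 1, and also $\|v_n\|\le C/(1+|s_n|)$.

For a final step, $\langle y_n,v_n\rangle=d_\Gamma(s_n)+o(1)>f(s_n)$. For the other steps, $f(s_n)=0$ and $\langle y_n,v_n\rangle>0$. The latter follows from (10) for a balanced step, while for a damped step

$$r_n\langle y_n,v_n\rangle=\pi_n^q\rho(s_n)^{q-1}\big(\rho(s_{n-1})-\rho(s_n)\big).$$

To prove monotonicity, let $n<m$, $t=s_m$ and $\tau=1+|t|$.

*Near pairs: $s_m-s_{n-1}\le\eta\tau$.* Put $\Delta=\hat s_m-\hat s_n>0$, and let $\Delta'$ be the distance between the midpoints of steps $n$ and $m$. Then $r_n,r_m,\Delta\le2\Delta'$. Every damped step with index in $(n,m]$ lies in $[\hat s_n,\hat s_m]$, so $\pi_n-\pi_m=o(1)\Delta/\tau$. Also, $(\bar v_m-\bar v_n)/\Delta'$ is a weighted mean of $-\ddot\Gamma$ over $[s_{n-1},s_m]$. By (11) and Lemma 3.3(4),

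$$\begin{aligned}\tau(y_m-y_n)/\Delta&=\tau\dot X(t)+O(\eta)+o(1),\\ \tau^2(v_m-v_n)/\Delta'&=-\tau^2\ddot\Gamma(t)+A\Gamma(t)+O(\eta)+o(1),\end{aligned}$$

where $A=\tau^2(\pi_m'-\pi_n')/\Delta'=O(1)$. If $A\ne0$, then $s_n\le t_*$ and so $2\tau\ge|t_*|$. Furthermore,

$$\langle\dot X(t),\Gamma(t)\rangle=-(q-1)d_\Gamma(t)=O(\tau^{-3/2}).$$

By Lemma 3.3(3), the pairing of the two normalized differences is at least

$$c-O(\eta)-O(|t_*|^{-1/2})-o(1).$$

We fix $\eta$ so that this is positive for all large $|t_*|$ and late partitions.

*Far pairs: $s_m-s_{n-1}>\eta\tau$.* Since $r_n=\theta_n(\tau+s_m-s_{n-1})$, late partitions satisfy $s_m-s_n\ge\eta\tau/2$.

Suppose first that $s_m>t_*$. By assertion 1,

$$\langle y_m-y_n,v_m-v_n\rangle=M_\Gamma(s_n,s_m)+o(1).$$

The function $M_\Gamma$ has a positive infimum on $\{t_*\le t\le0,\ s\le t-\eta/2\}$. Indeed, it is positive and continuous there, and tends to $d_\Gamma(t)>0$ uniformly as $s\to-\infty$. This settles these pairs.

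Suppose now that $s_m\le t_*$. Then $h=\sigma(s_m)-\sigma(s_n)\ge c\eta$. On $(-\infty,t_*]$ we have

$$\dot\Gamma=\dot\rho\,\gamma(\sigma)+\omega\rho^q\gamma'(\sigma),\qquad|\rho-R|+|\dot\rho|/\omega=O(|t_*|^{-1/2}).$$

Within one step, $\sigma$ and $\log\omega$ vary by $o(1)$, and $\pi_j'=o(1)\omega(s_j)$. Hence (11) and the upper bounds in Lemma 3.1(2) give

$$\begin{aligned}-\langle y_m,v_n\rangle&=R^{2q-1}\omega(s_n)\big(-K'(h)+\epsilon_1e^{-ah}\big),\\-\langle y_n,v_m\rangle&=R^{2q-1}\omega(s_n)\big(-e^{\kappa h}K'(-h)+\epsilon_2e^{-ah}\big),\end{aligned}$$

with $\epsilon_1,\epsilon_2=O(|t_*|^{-1/2})+o(1)$. Since $W(h)\ge c\eta^2e^{-ah}$, we can fix $t_*$ so that the sum is positive for late partitions. Adding $\langle y_n,v_n\rangle+\langle y_m,v_m\rangle\ge0$ completes the proof of assertion 2.

*Assertion 3.* The bounds on $\lambda_n$ follow from

$$\lambda_n=(\pi_n\rho(\hat s_n))^{q-1}K(\sigma(\hat s_n)-\sigma(s_0)),\qquad\pi_n\rho(\hat s_n)\le R.$$

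We have $\dot\Gamma(t)\to0$ as $t\to-\infty$. By the decay of $K$ and $K'$, we also have $\langle\gamma_0^\sharp,\dot\Gamma(t)\rangle=o(1)$ uniformly on compact sets. Hence $\mu_n=o(1)$.

If $s_{n-1}\ge s_0/2$, then $\sigma(\hat s_n)-\sigma(s_0)\ge c$. So $R^{q-1}-\lambda_n$ has a positive lower bound, and (9) follows. Otherwise the step is damped and $s_n\le s_0/3$. Put $R_n=\pi_n\rho(s_n)$. Then

$$\begin{aligned}R^{q-1}\mu_n-\langle y_n,v_n\rangle&=(R^{q-1}-R_n^{q-1})\mu_n+R_n^{q-1}\langle\gamma_0^\sharp-\gamma(\sigma(s_n))^\sharp,v_n\rangle\\&\le o(1)(R^{q-1}-R_n^{q-1})+C(s_n-s_0)|s_0|^{-2},\end{aligned}$$

whereas the formula for $\rho$ gives

$$R^{q-1}-\lambda_n\ge R^{q-1}-R_n^{q-1}\ge c(s_n-s_0)|s_0|^{-3/2}.$$

This proves (9).

*Assertion 4.* Let step $n$ be balanced, and put $\hat R=\pi_n\rho(\hat s_n)$ and $\hat\sigma=\sigma(\hat s_n)$. For $A\ge0$,

$$V(y_n,A\gamma(\hat\sigma-h))=\hat R^q/p+A^q/q-\hat R^{q-1}AK(h).\tag{12}$$

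Fix a small $h_1\in(0,1)$. For $|h|\ge h_1$, the right side has a positive lower bound independent of $A$ and of the partition, while $V(y_n,\xi_n)=o(1)$. This covers the multiples of $\gamma_0$, because $\hat\sigma-\sigma(s_0)\ge c$. Only indices $m$ with $|\sigma(s_m)-\hat\sigma|<h_1$ remain, and they satisfy $s_m\le t_0$.

Since $K''(0)<0$, the right side of (12) is nondecreasing in $h\in[0,h_1]$ for small $h_1$. It is also nondecreasing in $A\ge\hat R$. Together with (10), this gives

$$V(y_n,\xi_m)\ge V(y_n,\xi_{n-1})>V(y_n,\xi_n)\qquad(m<n).$$

For $m>n$ we have $\pi_m=\pi_n$. If $0<h=\sigma(s)-\hat\sigma\le h_1$, then

$$\begin{aligned}\frac d{ds}V(X(\hat s_n),\Gamma(s))&=\langle X(s)-X(\hat s_n),\dot\Gamma(s)\rangle\\&\ge\rho(\hat s_n)^{q-1}\big\{\omega(s)\rho(s)^qK'(-h)-|\dot\rho(s)|(1-K(-h))\big\}\\&\ge\omega(s)(ch-Ch^2).\end{aligned}$$

This is positive for small $h_1$, so $V(y_n,\xi_m)>V(y_n,\xi_n)$. □

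Two finite dimensional facts complete the preparation. The first uses the convexity argument of Ball [1].

**Lemma 3.5.** *For $\xi_1,\dots,\xi_n\in L^q$ there are $d\in\mathbb N$ and $\tilde\xi_i\in\ell^q_d$ with $\langle\tilde\xi_i^\sharp,\tilde\xi_j\rangle=\langle\xi_i^\sharp,\xi_j\rangle$ for all $i,j$.*

*Proof.* The matrices $(u_i^\sharp u_j)$ with $\sum|u_i|^q=1$ form a compact set of matrices of trace one. The convex cone they generate is therefore closed, and so it contains the integral $(\langle\xi_i^\sharp,\xi_j\rangle)$. By homogeneity, this matrix is a finite sum of matrices $(u_i^\sharp u_j)$. Each summand supplies one coordinate. □

**Lemma 3.6.** *Let finitely many pairs $(y_i,\xi_i)\in\ell^p_d\times\ell^q_d$ satisfy $V(y_i,\xi_i)<\varepsilon$, and $V(y_i,\xi_i)<V(y_i,\xi_j)$ for $j\ne i$. Then there is a convex $\tilde g$ such that $\tilde g$ and $\tilde g^*$ are $C^1$, $\nabla\tilde g(y_i)=\xi_i$ for all $i$, and $|\tilde g-g_p|\le2\varepsilon$ and $|\tilde g^*-G|\le2\varepsilon$ everywhere.*

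*Proof.* Number the pairs from $1$ to $n$. Put $G_0=G-\varepsilon$ and

$$G_i=G-V(y_i,\cdot)+V(y_i,\xi_i)+\lambda V(\xi_i^\sharp,\cdot)\qquad(1\le i\le n).$$

Each $G_i$ with $i\ge1$ is $\lambda G$ plus an affine function, and $G_i(\xi_i)=G(\xi_i)$, $\nabla G_i(\xi_i)=y_i$. For small $\lambda>0$ we have $G_i(\xi_i)>G_j(\xi_i)$ for all $j\ne i$. We also have $G_i\le G+\varepsilon$ for small $\lambda$, since $V(\xi_i^\sharp,\cdot)\le2V(y_i,\cdot)$ outside a bounded set.

Let $\mathcal M$ be the usual regularized maximum, that is, the convolution of $\max_{0\le i\le n}u_i$ with an even mollifier of small support. It is convex and nondecreasing in each variable. It increases by $c$ when all variables do, and it equals $u_i$ wherever $u_i$ exceeds the other variables by a small fixed amount.

Hence $\tilde G=\mathcal M(G_0,\dots,G_n)$ is $C^1$ and strictly convex. If the support is small enough, $\tilde G=G_i$ near $\xi_i$ and $|\tilde G-G|\le2\varepsilon$. Take $\tilde g=\tilde G^*$. It is $C^1$ because $\tilde G$ is strictly convex and strongly coercive, and $|\tilde g-g_p|\le2\varepsilon$ because conjugation does not increase uniform distances. □

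## 4. Weakly Convergent Proximal Sequences

**Theorem 4.1.** *Let $(E,g)$ be admissible, let $T$ be maximal monotone with a zero, and let $\{x_n\}$ be generated by (1) with $\limsup_n\alpha_n<1$. Assume $(C_\beta)$ for some $\beta\in[2,\infty]$. If $\beta<\infty$, assume also that on each bounded set*

$$D(y,x)\ge c\|\nabla g(x)-\nabla g(y)\|^\beta\tag{13}$$

*for some $c>0$. Then $\{x_n\}$ is bounded and its weak subsequential limits are zeros of $T$. If $\nabla g$ is weakly sequentially continuous, then $x_n\rightharpoonup\lim_nPx_n$.*

*Proof.* Put $y_n=Q_{r_n}x_n$ and $v_n=(\nabla g(x_n)-\nabla g(y_n))/r_n\in Ty_n$. For $(w,w^*)\in T$, monotonicity gives

$$\begin{aligned}D(w,y_n)&=D(w,x_n)-D(y_n,x_n)-r_n\langle y_n-w,v_n\rangle\\&\le D(w,x_n)-D(y_n,x_n)+r_n\|y_n-w\|\|w^*\|.\end{aligned}$$

By Lemma 2.1(1),

$$D(w,x_{n+1})\le D(w,x_n)-(1-\alpha_n)D(y_n,x_n)+r_n\|y_n-w\|\|w^*\|.\tag{14}$$

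Taking $w^*=0$ shows that $\{x_n\}$ and $\{y_n\}$ are bounded and that $\sum D(y_n,x_n)<\infty$. Thus $a_n=r_n\|v_n\|$ tends to $0$ by Lemma 2.1. If $\beta<\infty$, then $\sum a_n^\beta<\infty$ by (13).

Let $c>0$ be smaller than the lower limit in $(C_\beta)$. Since $\sum r_n=\infty$, we have $\theta_{N,n}\to0$ for each fixed $n$. So, for each $m$ and all large $N$,

$$\min_{m\le n\le N}\frac{a_n}{\theta_{N,n}}\le\frac1c\|(a_n)_{n\ge m}\|_\beta.$$

The right side tends to $0$ as $m\to\infty$. Hence there are indices $n=n(N)\le N$ with $n(N)\to\infty$ and

$$(1+r_n+\dots+r_N)\|v_n\|=a_n/\theta_{N,n}\to0.$$

Summing (14) from $n$ to $N$ with the fixed pair $(w,w^*)=(y_n,v_n)$, we obtain

$$D(y_n,x_{N+1})\le D(y_n,x_n)+C(r_n+\dots+r_N)\|v_n\|\to0.$$

Therefore $\|x_{N+1}-y_{n(N)}\|\to0$ and $v_{n(N)}\to0$. It follows that each weak subsequential limit $z$ satisfies $\langle w-z,w^*\rangle\ge0$ for all $(w,w^*)\in T$. By maximality, $0\in Tz$.

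Let $\bar z=\lim_nPx_n$. If $x_{n_i}\rightharpoonup z$ and $\nabla g(x_{n_i})\rightharpoonup\nabla g(z)$, then Lemma 2.1(3) gives $\langle z-\bar z,\nabla g(z)-\nabla g(\bar z)\rangle\le0$, so $z=\bar z$. This proves the last assertion. □

**Corollary 4.2.** *Let $1<p<\infty$ and $\beta=\max\{2,q\}$. Then (13) holds for $(L^p,g_p)$. In particular, every sequence satisfying $(C_\beta)$ is sufficient for $(\ell^p,g_p)$.*

*Proof.* Put $\xi=J_px$ and $\eta=J_py$. Taylor's formula for $|\cdot|^q$ gives

$$D(y,x)=G(\xi)-G(\eta)-\langle\eta^\sharp,\xi-\eta\rangle\ge c\int(|\xi|+|\eta|)^{q-2}|\xi-\eta|^2.$$

For $q\ge2$, the integral is at least $\|\xi-\eta\|^q$. For $q<2$, Hölder's inequality bounds it below by $\|\xi-\eta\|^2(\|\xi\|+\|\eta\|)^{q-2}$. □

## 5. Divergent Proximal Sequences and the Exact Conditions

**Theorem 5.1.** *Let $1<p<\infty$, $p\ne2$ and $\sum r_n=\infty$.*

*(A) If $(C_2)$ fails, there are a maximal monotone $T\subset\ell^p\times\ell^q$ with $0\in T0$ and a point $x_1$ such that (1), with $g=g_p$ and $\alpha_n=0$, does not converge weakly.*

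*(B) If $(C_\infty)$ fails and $\varepsilon>0$, the same conclusion holds for some $g$ such that $(\ell^p,g)$ is admissible, $\nabla g$ is weakly sequentially continuous, and $\sup|g-g_p|\le\varepsilon$.*

*Proof.* We treat both parts together, using the corresponding case of Lemma 3.4.

*Construction of the orbit.* Apply Lemma 3.2 with $\varepsilon_k=2^{-k}/5$, and translate each triple in time as in Lemma 3.3. Start with $N_0=0$ and $R^{(1)}=2$.

Suppose that $N_{k-1}$ and $R^{(k)}\in[1+2^{1-k},2]$ are given. Apply Lemma 3.3 to $(Z_k,f_k,F_k)$ with $R=R^{(k)}$, with $\varepsilon_k$ in place of $\varepsilon$, and with $\delta_0=2^{1-q}\varepsilon_k$. Denote the resulting objects by $\Gamma_k,Y_k,b_k,B_k,\nu_k,t_{0,k}$.

For $N>N_{k-1}$, the points $-(r_{n+1}+\dots+r_N)$, $N_{k-1}\le n\le N$, form a partition whose relative steps are the numbers $\theta_{N,n}$. By hypothesis, Lemma 3.4 applies along a sequence of values of $N$. Choose $N=N_k$ so late in this sequence that:

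- all the $o(1)$ terms in that lemma are at most $\vartheta_k$ in size;
- the steps meeting $[-1,0]$ are shorter than $1/2$.

Here $0<\vartheta_k\le\min\{\vartheta_{k-1},\nu_k,\varepsilon_k/2\}$, with $\vartheta_0=1$. One more restriction on $\vartheta_k$ appears below; it does not involve any later $\Gamma_l$. We call the steps $N_{k-1}<n\le N_k$ *stage $k$*, and write $t_n=-(r_{n+1}+\dots+r_{N_k})$ for them.

Let $e_k\in Y_k$ be the unit vector $\gamma_0$ of this stage. The initial vector of the stage is $R^{(k)}e_k$. Its last vector has the form $(0,R^{(k+1)},0)$, which defines $R^{(k+1)}$. We have $|R^{(k+1)}-B_k|\le2\vartheta_k$, so $R^{(k+1)}\in[1+2^{-k},2]$ and the induction continues.

Place all stages in $\ell^q\oplus\bigoplus_kY_k$. They share the summand $\ell^q$, and the scalar summand of stage $k$ is identified with $\mathbb Re_{k+1}$. This preserves the pairings within each stage, and each stage now ends where the next begins. We obtain sequences with

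$$\xi_{n-1}=\xi_n+r_nv_n,\qquad\langle y_n,v_n\rangle\ge0\qquad(n\ge1).\tag{15}$$

Put $y_0=\xi_0^\sharp$.

*Monotonicity.* We show that $\Phi=\langle y_n-y_m,v_n-v_m\rangle\ge0$ for all $n,m\ge1$. By Lemma 3.4(2), we may assume that $n$ lies in stage $k$ and $m$ in stage $l>k$. Put

$$R=R^{(k+1)},\qquad\lambda=\langle y_m,e_{k+1}\rangle,\qquad\mu=\langle e_{k+1}^\sharp,v_m\rangle.$$

Then

$$-\varepsilon_k\le\lambda\le R^{q-1},\qquad|\mu|\le\vartheta_k,\qquad R^{q-1}\mu\le\langle y_m,v_m\rangle+\vartheta_k(R^{q-1}-\lambda).\tag{16}$$

For $l=k+1$ this is Lemma 3.4(3), and for $l>k+1$ we have $\lambda=\mu=0$. Note also that $y_m$ and $v_m$ vanish in the summand corresponding to $Y_k$.

If $t_n\le t_{0,k}$, then $y_n$ and $v_n$ are supported in that summand. So $\Phi=\langle y_n,v_n\rangle+\langle y_m,v_m\rangle\ge0$.

If $t_{0,k}\le t_n\le-1/2$, then Lemma 3.4(1), (2) and Lemma 3.2(2) give

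$$\begin{aligned}\Phi&\ge d_{\Gamma_k}(t_n)+\lambda\dot b_k(t_n)+[Z_k,Z_l](t_n,t_m)+\langle y_m,v_m\rangle-C_k\vartheta_k\\&\ge d_{\Gamma_k}(t_n)+\lambda\dot b_k(t_n)-f_k(t_n)-C_k\vartheta_k.\end{aligned}$$

The constant $C_k$ depends only on $\Gamma_k$ and the uniform bounds in Lemma 3.2(1). By Lemma 3.3(2), $d_{\Gamma_k}+\lambda\dot b_k-f_k$ has a positive minimum on $[t_{0,k},-1/2]\times[-\varepsilon_k,B_k^{q-1}]$. Also $\lambda\le B_k^{q-1}+C\vartheta_k$. Thus $\Phi\ge0$ for all $l$ and $m$ once $\vartheta_k$ is small enough. This is the remaining restriction on $\vartheta_k$.

If $t_n\ge-1/2$, then $y_n=Ae_{k+1}^\sharp$ and $v_n=\nu'e_{k+1}$, where $A\ge R^{q-1}$ and $\nu'\ge\nu_k\ge\vartheta_k$. By (16),

$$\Phi=(\nu'-\mu)(A-R^{q-1})+\nu'(R^{q-1}-\lambda)+\langle y_m,v_m\rangle-R^{q-1}\mu\ge0.$$

*Passage to $\ell^p$.* Only finitely many vectors occur as $Y_k$-components of the $\xi_n$ and the $J_py_n$. By Lemma 3.5, replace them by vectors in a finite dimensional space $\ell^q_{d_k}$, and define $v_n$ again by (15). In each summand, all pairings $\langle y_m,\xi_n\rangle$ and all values $V(y_m,\xi_n)$ are unchanged. The whole space is now isometric to $\ell^q$.

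The pairs $(y_n,v_n)$, $n\ge1$, together with $(0,0)$, form a monotone set. Let $T$ be a maximal monotone extension of it.

Consider the first two coordinates of $y_n$ in the shared summand. They vanish for $n=N_k$. By Lemmas 3.2(1) and 3.4(1), if the $N_k$ are chosen late enough, their norm exceeds a fixed positive number somewhere in every stage. Hence $\{y_n\}$ does not converge weakly.

By (15), the sequence $x_{n+1}=y_n$, $n\ge0$, is generated by (1) with $\alpha_n=0$ as soon as

$$\nabla g(y_n)=\xi_n\qquad(n\ge0).\tag{17}$$

In case (A), this holds for $g=g_p$, and the proof is complete.

*The function $g$ in case (B).* Suppose a differentiable convex function $\tilde g$ on $\ell^p_d$ satisfies $|\tilde g-g_p|\le2\varepsilon'$. For unit vectors $z$ and $t>0$,

$$\langle z,\nabla\tilde g(x)-J_px\rangle\le\frac{4\varepsilon'}t+\frac{g_p(x+tz)-g_p(x)-t\langle z,J_px\rangle}{t}.$$

The last quotient tends to $0$ with $t$, uniformly for bounded $x$ and independently of $d$. The same applies to $G$. We can therefore fix in advance numbers $\varepsilon_k'>0$ with $2\sum\varepsilon_k'\le\varepsilon$ such that, for both $g_p$ and $G$, uniform distance at most $2\varepsilon_k'$ forces the gradients to differ by at most $2^{-k}$ on the ball of radius $k$.

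Choose $N_k$ so late that also $V(y_n,\xi_n)<\varepsilon_k'$ throughout stage $k$. Consider the distinct pairs formed by the components of $(y_n,\xi_n)$, $n\ge0$, in the $k$th finite dimensional summand. Each comes from a balanced step of stage $k$ or has the form $(\xi^\sharp,\xi)$. By Lemma 3.4(4), their second entries are distinct and they satisfy the hypotheses of Lemma 3.6 with $\varepsilon_k'$.

Let $\tilde g_k$ be the resulting function. Writing $x^{(k)}$ for the component of $x$ in that summand, put

$$g(x)=g_p(x)+\sum_k(\tilde g_k-g_p)(x^{(k)}).$$

The partial sums are convex and converge uniformly. Hence $g$ is convex, $|g-g_p|\le\varepsilon$, and

$$g^*(\xi)=G(\xi)+\sum_k(\tilde g_k^*-G)(\xi^{(k)}).$$

The two series of gradients converge uniformly on bounded sets, and each of their terms is a continuous function of finitely many coordinates. Thus $g$ and $g^*$ are Fréchet differentiable, with gradients that are uniformly continuous on bounded sets and weakly sequentially continuous. By Lemma 2.2, $(\ell^p,g)$ is admissible, and (17) holds by construction. □

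**Theorem 5.2.** *Let $\{r_n\}$ be any sequence of positive numbers.*

1. *It is sufficient for every admissible pair with weakly sequentially continuous gradient if and only if $(C_\infty)$ holds.*
2. *For $2<p<\infty$, it is sufficient for $(\ell^p,g_p)$ if and only if $(C_2)$ holds.*
3. *For $1<p<2$, it is sufficient for $(\ell^p,g_p)$ if $(C_q)$ holds, and only if $(C_2)$ holds.*

*The same statements are true if only $\alpha_n=0$ is allowed.*

*Proof.* In view of Theorems 4.1 and 5.1 and Corollary 4.2, it remains to exclude $\sum r_n<\infty$. On $\ell^p$, let $T$ be the subdifferential of the absolute value of the first coordinate, and let $e$ be the first unit vector. The formula $J_px_n=(1+\sum_{j\ge n}r_j)e$ defines an orbit of (1) with $\alpha_n=0$. It converges to $e\notin T^{-1}0$. □

There is a corresponding result in $L^p[0,1]$, where [11] asserts only that weak subsequential limits are zeros.

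**Corollary 5.3.** *Let $2<p<\infty$ and $(E,g)=(L^p[0,1],g_p)$. The weak subsequential limits of (1) are zeros of $T$, for every maximal monotone $T$ with a zero, every $x_1$ and every $\{\alpha_n\}$ with $\limsup_n\alpha_n<1$, if and only if $(C_2)$ holds.*

*Proof.* Sufficiency follows from Theorem 4.1 and Corollary 4.2. For necessity, embed $\ell^p$ and $\ell^q$ by normalized indicators of disjoint intervals. This preserves the pairing and commutes with $J_p$. Transfer the examples above, and extend the operators maximally.

If $\sum r_n<\infty$, the limit $e$ is still not a zero, because $(e/2,e)\in T$. If $\sum r_n=\infty$, the orbit does not converge weakly, although $J_p$ is weakly sequentially continuous on the embedded $\ell^p$. By the last paragraph of the proof of Theorem 4.1, its weak subsequential limits cannot all be zeros. □

## 6. Applications

The condition of Brézis and Lions is preserved when steps are enlarged. Our conditions are not.

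**Corollary 6.1.** *There are sequences with $0<r_n\le r_n'$ and $\sum r_n^2=\infty$ such that $\{r_n\}$ is sufficient for every admissible pair with weakly sequentially continuous gradient, while $\{r_n'\}$ is sufficient for no $(\ell^p,g_p)$ with $p\ne2$.*

*Proof.* Let the $k$th block of $\{r_n\}$ consist of the term $k$ followed by $k^3$ terms $k^{-2}$. If $N$ lies in this block and $n$ is its first index, then $\theta_{N,n}\ge k/(1+2k)\ge1/3$. So $(C_\infty)$ holds.

To obtain $\{r_n'\}$, replace $k^{-2}$ by $k^{-1}$. At the end of block $k$, comparison with integrals gives

$$\sum_n\theta_{N,n}^2\le\frac1k\int_1^\infty\frac{du}{u^2}+k\int_{1+k^2}^\infty\frac{du}{u^2}\le\frac2k.$$

So $(C_2)$ fails for $\{r_n'\}$. Now apply Theorem 5.2. □

The next corollary shows that the two exact conditions differ.

**Corollary 6.2.** *There is a sequence $\{r_n\}$ with the following property for every $2<p<\infty$. It is sufficient for $(\ell^p,g_p)$, but $g_p$ is a uniform limit of admissible functions with weakly sequentially continuous gradients for which it is not sufficient.*

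*Proof.* Let block $k$ consist of the terms $(1+1/k)^j$ for $j=k^2,k^2-1,\dots,-k^2$. For $n\le N$ in this block,

$$\theta_{N,n}=\frac{r_n}{1+(k+1)r_n-kr_N}.$$

If $r_N\ge1$, then $\theta_{N,N}\ge1/2$. Otherwise, each of the first $k^2$ indices of the block has $\theta_{N,n}\ge1/(k+2)$. Thus $\sum_n\theta_{N,n}^2\ge1/9$ for all $N$, and $(C_2)$ holds.

At the end of the block $kr_N\le1$, so $\theta_{N,n}\le1/(k+1)$ for all $n$ in the block. The same bound holds for earlier $n$, since no earlier term exceeds the first term of the block. Hence $(C_\infty)$ fails. Apply Theorems 5.2(2) and 5.1(B). □

**Remark 6.3.** This difference occurs only for unbounded steps. If $r_n\le M$, then

$$\sum_n\theta_{N,n}^{3/2}\le M^{1/2}\int_1^\infty u^{-3/2}\,du=2M^{1/2},$$

and so $\sum_n\theta_{N,n}^2\le2(M\max_n\theta_{N,n})^{1/2}$. All conditions $(C_\beta)$ then coincide. The case left open by Theorem 5.2(3) is therefore that of unbounded sequences satisfying $(C_2)$ but not $(C_q)$.

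## 7. Appendix

We prove the approximation result used in Lemma 3.1.

**Lemma 7.1.** *Let $q\ne2$ and $a>0$. Every even $w\in C_c^\infty(\mathbb R)$ with $w(0)=0$ and $\int w=0$ lies in the closure of $\Lambda\mathcal K$ for the norm $\max_{0\le j\le2}\sup_he^{a|h|}|w^{(j)}(h)|$.*

*Proof.* Reflecting $K$ changes the sign of $\Lambda K$, so $\Lambda\mathcal K$ is a linear space. Let $\mu$ be a linear functional on $C_c^\infty(\mathbb R)$, continuous for the given norm and vanishing on $\Lambda\mathcal K$. By the Hahn–Banach theorem, it suffices to show that $\mu(w)=0$. The distribution $\nu=\mu\circ\Lambda$ has order at most $3$, and it vanishes on $\mathcal K$ and on even functions.

For $|h_0|>2\varepsilon>0$, the functions $\phi_1=\psi((\cdot-h_0)/\varepsilon)$ and $\phi_2=\psi(\cdot/\varepsilon)$ have disjoint supports. For $\lambda>0$,

$$K_{\phi_1+\lambda\phi_2}=K_{\phi_1}+\lambda\varepsilon K_\psi\Big(\frac{\cdot-h_0}\varepsilon\Big)+\lambda^{q-1}\varepsilon K_\psi\Big(\frac{\cdot+h_0}\varepsilon\Big)+\lambda^qK_{\phi_2}.$$

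The exponents $0,1,q-1,q$ are distinct. Hence $\nu$ vanishes on $K_\psi((\cdot-h_0)/\varepsilon)$ whenever $|h_0|>2\varepsilon$. Since $K_\psi$ is a positive multiple of a mollifier, letting $\varepsilon\to0$ shows that $\nu$ is supported at $0$. Consequently,

$$\nu(K)=c_1K'(0)+c_3K'''(0).$$

For $\phi(u)=\chi(u)\chi(4-2u)\in\mathcal F$, integration by parts gives

$$K_\phi'''(0)=-\frac{(q-1)(q-2)}2\int_0^2\phi^{q-3}(\phi')^3=\frac{3(q-1)(q-2)}2\int_0^1\chi^{q-3}(\chi')^3\ne0.$$

As $\nu(K_\phi)=0$ and $K_\phi'(0)=0$, we get $c_3=0$.

Finally, $K(h)=\frac12\int_0^hw$ belongs to $C_c^\infty(\mathbb R)$ and satisfies $\Lambda K=w$. Therefore $\mu(w)=\nu(K)=c_1w(0)/2=0$. □
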